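# Critical Deep Equilibrium Models Have a Riesz Tangent Kernel and Learn High Frequencies Faster than Feedforward Networks of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep equilibrium models (DEQs) have been conjectured to be good at learning high-frequency components. We ask what a wide ReLU DEQ on the sphere $\mathbb S^{d-1}$ computes and learns as its weight variance rises to He's value, the point where the forward iteration stops being stable. We prove three results: (1) The rescaled neural tangent kernel converges to the singular Riesz kernel $\|x-x'\|^{-2/3}$, and the increments of the initial output converge to fractional Brownian motion with Hurst index $2/3$; (2) At distance $\delta$ from the critical variance, the normalized eigenvalue at frequency $k$ has order $k^{-(d-5/3)}(1+\delta k)^{-5/3}$, uniformly in $k$ and $\delta$; (3) Gradient descent on a sufficiently wide DEQ learns frequency $k$ in $O(k^{d-5/3})$ steps, whereas in the kernel regime a fully connected ReLU network needs $\Omega(k^{d-1})$ steps at every depth. On the circle, these rates are $k^{1/3}$ and $k$. This proves a quantitative form of the conjecture in the kernel regime.

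## 1 Introduction

A deep equilibrium model [2] computes its features as the fixed point of one layer, into which the input is injected at every iteration. The recent study [1] compares DEQs with fully connected networks (FNNs). It constructs DEQs that represent oscillating and steep functions efficiently, and it analyzes training for a diagonal linear DEQ. It then conjectures that DEQs have an advantage in learning high frequencies. It also points out that no advantage over FNNs is known even in the neural tangent kernel (NTK) regime [4].

Existing theory gives little reason to expect one. The NTK of a ReLU FNN has eigenvalues of order $k^{-d}$ at every fixed depth [5], and we show below that a DEQ with a fixed stability margin has the same decay. However, the steep function of [1] is steep because its fixed-point map is *almost unstable*. This suggests a question about random weights:

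*What does a DEQ learn when its initialization approaches the limit of stability?*

We initialize the recurrent weights with variance $2(1-\delta)/m$, where $m$ is the width, so that $\delta=0$ is He's initialization [10]. Our answer has three parts.

1. We identify the limit $\delta\to0$ (Theorem 1). The tangent kernel converges, after rescaling, to the Riesz kernel $\|x-x'\|^{-2/3}$. Its eigenvalues are explicit and decay more slowly than $k^{-d}$ by a factor $k^{5/3}$. The initial output becomes a fractional Brownian field.
2. We determine the spectrum up to constants for all frequencies and all $\delta\le1/2$ (Theorem 2). The Riesz decay holds up to frequency $1/\delta$, and the usual decay takes over beyond it.
3. We derive a separation in training time (Theorem 5). For FNNs we prove an eigenvalue bound that is uniform in the depth and in the scales of all weights and biases (Theorem 3). For the DEQ we prove that gradient descent on the weight-tied network follows the kernel for every $\delta\in(0,1)$ (Theorem 4). Contraction in the spectral norm covers only $\delta>7/8$, which excludes the phenomenon.

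The table gives the number of gradient steps needed to fit $1+Y_k$ to constant accuracy, where $Y_k$ is a spherical harmonic of degree $k$ and unit norm.

| Model | On $\mathbb S^{d-1}$ | On the circle |
|---|---|---|
| FNN of fixed depth | $\Omega(k^{d})$ | $\Omega(k^2)$ |
| FNN of any depth | $\Omega(k^{d-1})$ | $\Omega(k)$ |
| DEQ with fixed $\delta\le 1/2$ | $\asymp k^{d}$ | $\asymp k^2$ |
| DEQ with $\delta\le1/(2k)$ | $\asymp k^{d-5/3}$ | $\asymp k^{1/3}$ |

**Notations.** The dimension $d\ge2$ is fixed, and $\sigma(u)=\max(0,u)$. The norm $\|\cdot\|$ is the Euclidean norm of a vector or parameter tuple, the spectral norm of a matrix, and the $L^2$ norm of a function. The sphere carries the uniform probability measure unless stated otherwise. Positive constants $c,C$ may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. They depend only on $d$, except in Appendix A.3.2, where they may depend on all fixed parameters but not on $m$.

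## 2 Related Works

**Kernel Limits of DEQs.** The closest work is by Feng and Kolter [6]. They derive the DEQ kernel in Eq. (3), and they exchange the limits of width and depth when the layer is a contraction. Ling et al. [7] prove convergence of gradient descent for $1-\delta<1/8$ in our notation. Gao et al. [8] obtain a Gaussian process limit for small weights. Agarwala and Schoenholz [9] locate the stability threshold under a freeness assumption, and they note that practical DEQs often operate near it. To our knowledge, neither the critical limit of the ReLU kernel nor its spectrum has been determined.

**Spectral Bias of Neural Networks.** Gradient descent in the kernel regime learns each frequency at a speed proportional to its eigenvalue [12]. The decay $k^{-d}$ is known for ReLU FNNs [5] and residual networks [13] of fixed depth, with constants that depend on the depth. As the depth grows, the angles between hidden representations shrink and the constant function dominates the kernel [14, 15, 16]. We use the angle estimate from this literature in Theorem 3. Flatter spectra are usually obtained by changing the architecture, for example with Fourier features [18]. Our DEQ uses only the ReLU and a Gaussian initialization.

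**Separations between DEQs and FNNs.** The separations in [1], and the expressivity results in [17], concern representation. For high-dimensional Gaussian mixtures, the kernel matrices of a DEQ can be matched by a shallow explicit network [11]. Empirically, implicit layers represent audio well [1, 3]. Our separation concerns training a nonlinear DEQ in fixed dimension.

## 3 Preliminaries of DEQ

Let $\delta\in(0,1)$ and $\chi=1-\delta$. For $x\in\mathbb S^{d-1}$, we consider the ReLU DEQ

$$z=\sigma\big(\sqrt{2\chi/m}\,Wz+Ux\big),\qquad f_\theta(x)=\sqrt{2/m}\;a^Tz, \tag{1}$$

with $W\in\mathbb R^{m\times m}$, $U\in\mathbb R^{m\times d}$ and $a\in\mathbb R^m$. All entries of $\theta=(W,U,a)$ are trained, and at the initialization $\theta_0$ they are independent standard Gaussians. The equilibrium means the limit of the forward iteration started at zero. Gradients are computed by implicit differentiation, with $\sigma'(0)=0$.

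The arc-cosine functions [19] are

$$\kappa_0(\cos\varphi)=1-\frac\varphi\pi,\qquad \kappa_1(\cos\varphi)=\frac{\sin\varphi+(\pi-\varphi)\cos\varphi}{\pi},\qquad \varphi\in[0,\pi].$$

For standard Gaussians $u,v$ with correlation $\rho$, we have $\kappa_0(\rho)=2\Pr(u>0,v>0)$ and $\kappa_1(\rho)=2\mathbb E\,\sigma(u)\sigma(v)$. Both functions have nonnegative Taylor coefficients that sum to one. Also $\kappa_1'=\kappa_0$ and $\kappa_1(\rho)\ge\max(\rho,0)$.

For $t=x^Tx'$, let $\rho=\rho(t)\in[-1,1]$ be the fixed point of the $\chi$-contraction

$$\rho=\chi\kappa_1(\rho)+\delta t. \tag{2}$$

The tangent kernel of the DEQ is

$$\Theta_\delta(t)=\frac1\delta\left[\kappa_1(\rho)+\frac{\rho\,\kappa_0(\rho)}{1-\chi\kappa_0(\rho)}\right]. \tag{3}$$

Theorem 4 justifies this formula for every $\delta$.

A kernel $K(x^Tx')$ acts on spherical harmonics of degree $k$ with the eigenvalue $\lambda_k=\mathbb E[K(t)P_k(t)]$. Here $t$ is one coordinate of a uniform point on the sphere, and $P_k$ is the Gegenbauer polynomial with $P_k(1)=1$. Starting from the zero function, $T$ steps of *kernel gradient descent* with step size $\eta$ leave the residual

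$$(I-\eta K)^Ty=\sum_{k\ge0}(1-\eta\lambda_k)^Ty_k, \tag{4}$$

where $y_k$ is the degree-$k$ component of the target $y$, and the superscript $T$ is a power. Stability requires $\eta\lambda_0\le2$, so the speed at frequency $k$ is governed by $\lambda_k/\lambda_0$.

## 4 The Bias of DEQ near the Critical Initialization

### 4.1 The Limiting Kernel

The first theorem describes both the tangent kernel and the initial output as $\delta\to0$.

**Theorem 1.**

*A. For $x\ne x'$,*

$$\lim_{\delta\to0}\delta^{4/3}\,\Theta_\delta(x^Tx')=\Big(\frac{2\pi^2}{3}\Big)^{1/3}\|x-x'\|^{-2/3}.$$

*The convergence also holds in $L^1$, and for every $k$ the eigenvalues of $\Theta_\delta$ satisfy*

$$\lim_{\delta\to0}\frac{\lambda_k}{\lambda_0}=\prod_{j=0}^{k-1}\frac{j+1/3}{j+d-4/3}.$$

*B. Fix $x_0\in\mathbb S^{d-1}$, and let $m\to\infty$ and then $\delta\to0$. The finite-dimensional distributions of $\delta^{1/6}(f_{\theta_0}(x)-f_{\theta_0}(x_0))$ converge to those of the centered Gaussian field $Z$ with $Z(x_0)=0$ and*

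$$\mathbb E\,(Z(x)-Z(x'))^2=(3\pi/2)^{2/3}\,\|x-x'\|^{4/3}.$$

Up to a constant factor, $Z$ is Lévy's fractional Brownian motion with Hurst index $2/3$, restricted to the sphere. For a ReLU FNN of fixed depth, the corresponding mean squared increment is $O(\|x-x'\|^2)$.

### 4.2 Sharp Eigenvalue Decay

A real solver needs $\delta>0$, so it matters how small $\delta$ must be for a given frequency.

**Theorem 2.** *For all $0<\delta\le1/2$ and all $k\ge1$, the eigenvalues of $\Theta_\delta$ satisfy $\lambda_0\asymp\delta^{-4/3}$ and*

$$\frac{\lambda_k}{\lambda_0}\asymp k^{-(d-5/3)}\,(1+\delta k)^{-5/3}.$$

*The constants depend only on $d$.*

**Remark 1.** The stability margin acts as an inverse bandwidth. Frequencies $k\le1/\delta$ already see the Riesz decay. Higher frequencies have $\lambda_k/\lambda_0\asymp\delta^{-5/3}k^{-d}$. In particular, a DEQ with fixed $\delta$ has the same decay exponent as a shallow network, so the advantage is visible only in estimates that are uniform in $\delta$.

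### 4.3 Proof Sketch of Theorems 1 and 2

Write $\rho=\cos\varphi$, so that $\varphi$ is the angle between the two equilibrium pre-activations, and put

$$E=1-\chi\kappa_0(\rho)=\delta+\chi\varphi/\pi.$$

Eq. (2) reads $\delta t=\rho-\chi\kappa_1(\rho)$. The right side equals $\delta$ at $\rho=1$ and has derivative $E$. Hence

$$\delta(1-t)=\int_0^\varphi\Big(\delta+\frac{\chi\tau}\pi\Big)\sin\tau\,d\tau. \tag{5}$$

For small $\varphi$ and $\delta$, the integral is about $\delta\varphi^2/2+\varphi^3/(3\pi)$. The cubic term comes from the kink of the ReLU, and it dominates once $\|x-x'\|\gg\delta$. In that range $\varphi$ is proportional to $\|x-x'\|^{2/3}$. The kernel is proportional to $1/E\approx\pi/\varphi$, which explains the exponent.

The following lemma makes this uniform in $\delta$.

**Lemma 1.** *Let $0<\delta\le1/2$, $K_\delta=\delta^{4/3}\Theta_\delta$ and $\psi_\delta(N)=N^{1/3}(1+\delta^2N)^{-5/6}$. Then $K_\delta$ has nonnegative, summable Taylor coefficients, $|K_\delta'|\le C$ on $[-1,0]$, and*

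$$K_\delta'(1-1/N)\asymp N\psi_\delta(N)\qquad\text{for all real }N\ge2.$$

Nonnegativity lets us recover sums of Taylor coefficients from this estimate. The monomials that contribute most to frequency $k$ have degree about $k^2$. This gives $\lambda_k(K_\delta)\asymp k^{-(d-1)}\psi_\delta(k^2)$, which is Theorem 2.

## 5 Separation on Learning Dynamics

We now compare the DEQ with FNNs whose depth may be tuned to the target. A depth-$L$ ReLU FNN, with $L\ge2$, is

$$h^1=\sqrt{\chi_0}\,W_1x+\beta_1b_1,\qquad h^{l+1}=\sqrt{2\chi_l/m}\;W_{l+1}\sigma(h^l)+\beta_{l+1}b_{l+1},$$

with scalar output $h^L$. The scales $\chi_l>0$ and $\beta_l\ge0$ are arbitrary. All entries of $W_l$ and $b_l$ start as standard Gaussians and are trained with a common step size. The tangent kernel $\Theta^{(L)}$ is given by the recursion [4]

$$\begin{aligned}\Sigma_1&=\Theta^{(1)}=\chi_0t+\beta_1^2,& q_l&=\Sigma_l(1),\qquad \rho_l=\Sigma_l/q_l,\\ \Sigma_{l+1}&=\chi_lq_l\kappa_1(\rho_l)+\beta_{l+1}^2,& \Theta^{(l+1)}&=\Sigma_{l+1}+\chi_l\kappa_0(\rho_l)\Theta^{(l)}.\end{aligned} \tag{6}$$

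As usual, training an FNN in the kernel regime means Eq. (4) with $K=\Theta^{(L)}$.

**Theorem 3.** *For every depth $L\ge2$, every choice of scales and every $k\ge1$, the eigenvalues of $\Theta^{(L)}$ satisfy*

$$\frac{\lambda_k}{\lambda_0}\le C\,k^{-(d-1)}\min\{1,L/k\},$$

*where $C$ depends only on $d$.*

For the DEQ, the relation between training and Eq. (4) needs a proof. The recurrent matrix has spectral norm about $2\sqrt{2\chi}$, which is far above one in the range of interest. Following [20], we subtract the initial output and train $F_\theta=f_\theta-f_{\theta_0}$. For a probability measure $\mu$ on the sphere and $y\in L^2(\mu)$, gradient descent on the half squared loss is

$$\theta_{j+1}=\theta_j+\eta\int\big(y(x)-F_{\theta_j}(x)\big)\nabla f_{\theta_j}(x)\,d\mu(x).$$

**Theorem 4.** *Fix $\delta\in(0,1)$ and let $m\to\infty$.*

*A. For all $x,x'$, we have $\langle\nabla f_{\theta_0}(x),\nabla f_{\theta_0}(x')\rangle\to\Theta_\delta(x^Tx')$ in probability.*

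*B. Fix $\mu$, $y$, $\eta$ and $T$. With probability tending to one, the forward iteration converges for all inputs at each of $\theta_0,\dots,\theta_T$. Moreover, with $\Theta_\delta$ acting on $L^2(\mu)$,*

$$\big\|y-F_{\theta_T}-(I-\eta\Theta_\delta)^Ty\big\|_{L^2(\mu)}\to0\quad\text{in probability}.$$

Combining the three theorems gives the separation. Let $\mu$ be uniform, and write $\mathcal R_k=\sum_{j\ge k}\|y_j\|^2$ for the energy of the target at frequencies $k$ and above.

**Theorem 5.** *Let $y\in L^2(\mathbb S^{d-1})$, $k\ge1$ and $\varepsilon\in(0,1)$.*

*A. For an FNN of any depth $L$ and any scales, any step size $\eta>0$, and any $T\le c\,k^{d-1}\max\{1,k/L\}$, kernel gradient descent has squared error at least $\min\{\|y_0\|^2,\ \mathcal R_k/4\}$.*

*B. For the DEQ, fix $\delta\le1/(2k)$, $\eta=1/\max_j\lambda_j$ and $T\ge C\,k^{d-5/3}\log(2/\varepsilon)$. With probability tending to one as $m\to\infty$,*

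$$\|y-F_{\theta_T}\|^2\le\mathcal R_{k+1}+\varepsilon\|y\|^2 .$$

Taking $y=1+Y_k$ and squared error $1/5$ gives the table in Section 1. The remaining DEQ entries follow in the same way from the two-sided bound in Theorem 2.

As a steep example, consider the square wave.

**Corollary 1.** *Let $y$ be the indicator of a half circle in $\mathbb S^1$. After $T\ge1$ steps, an FNN of depth $L$ in the kernel regime has squared error at least $c\max\{T^{-1},(LT)^{-1/2}\}$. A sufficiently wide DEQ with $\delta=1/(2T^3)$ has squared error at most $CT^{-3}$, with probability tending to one.*

**Remark 2.** The separation counts steps of plain gradient descent. The bound for deep FNNs comes from their large constant eigenvalue. It does not cover preconditioning, normalization layers or layer-dependent step sizes, which can reduce that eigenvalue.

A DEQ step also requires an equilibrium solve, whose relaxation time at infinite width is of order $1/\delta$. For $\delta\asymp1/k$, this matches the depth at which the bound in Theorem 3 stops improving. We do not analyze inexact solvers.

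## 6 Conclusions

Near He's initialization, a ReLU DEQ has a Riesz tangent kernel. In the kernel regime it learns frequency $k$ faster than FNNs of every depth, by a factor of at least order $k^{2/3}$. The cause is input injection combined with near-critical iteration. An untied network with injection has the same limiting kernel [6], while the DEQ attains it with one recurrent matrix. Our results are theoretical and take the width to infinity at fixed $\delta$. The width needed as a function of $\delta$, and the behavior under feature learning, remain open.

## A Proofs

### A.1 Proofs in Subsection 4.1

We use the consequence of Rodrigues' formula [21]

$$\lambda_k(K)=\frac{\Gamma(d/2)}{\sqrt\pi\,2^k\,\Gamma(k+\frac{d-1}2)}\int_{-1}^1K^{(k)}(t)\,(1-t^2)^{k+\frac{d-3}2}\,dt. \tag{7}$$

We apply it only to polynomials and to $(1-t)^{-1/3}$. In both cases the boundary terms in the integration by parts vanish.

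*Proof of Theorem 1.* Fix $t<1$. Eq. (5) gives $\varphi=O(\delta^{1/3})$ as $\delta\to0$. Therefore

$$\delta(1-t)=(1+o(1))\Big(\frac{\delta\varphi^2}2+\frac{\varphi^3}{3\pi}\Big),\qquad \delta\varphi^2=o(\delta).$$

Since $1-t=\|x-x'\|^2/2$, this yields

$$\varphi\sim(3\pi\delta/2)^{1/3}\|x-x'\|^{2/3}. \tag{8}$$

Now $E\sim\varphi/\pi$, so $\delta\Theta_\delta\sim\pi/\varphi$ by Eq. (3). This is the pointwise limit in A.

For $\delta\le1/2$ we have $\varphi\le2\pi E$, so Eq. (5) gives $\delta(1-t)\le E\varphi^2/2\le CE^3$. Also $|\delta\Theta_\delta|\le2/E$. Hence

$$|\delta^{4/3}\Theta_\delta(t)|\le C(1-t)^{-1/3}. \tag{9}$$

The right side is integrable against $(1-t^2)^{(d-3)/2}$ for $d\ge2$. Dominated convergence gives convergence in $L^1$, and thus of each eigenvalue.

For $K=(1-t)^{-1/3}$, the integral in Eq. (7) is a Beta integral. It shows that $\lambda_k$ is proportional to $\Gamma(k+\frac13)/\Gamma(k+d-\frac43)$, which gives the product formula.

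For B, condition on $(W,U)$. The output is then a centered Gaussian field with covariance $\frac2m\langle z(x),z(x')\rangle$. By Lemma 6 below, this converges in probability to $\kappa_1(\rho)/\delta$. The limiting mean squared increment is $2(1-\kappa_1(\rho))/\delta$, which is asymptotic to $\varphi^2/\delta$. Eq. (8) completes the proof. ∎

### A.2 Proofs in Subsection 4.2

*Proof of Lemma 1.* Iterate Eq. (2) from the zero function. The iterates are power series whose coefficients are nonnegative, increase with the iteration, and sum to at most one. So $\rho(t)$ has nonnegative coefficients summing to at most one. Expanding $1/(1-\chi\kappa_0)$ as a geometric series shows that $K_\delta$ has nonnegative, summable coefficients.

Since $\kappa_1\ge0$, we have $\rho\ge-\delta\ge-1/2$, so $\varphi\le2\pi/3$. Hence $\sin\varphi\asymp\varphi$ and $E\asymp\delta+\varphi$. With $u=1-t$, Eq. (5) gives

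$$u\asymp\varphi^2(\delta+\varphi)/\delta.$$

If $\varphi\le\delta$, then $u\asymp\varphi^2\le\delta^2$ and $\varphi E^3\asymp\delta^3u^{1/2}$. If $\varphi\ge\delta$, then $u\asymp\varphi^3/\delta\ge\delta^2$ and $\varphi E^3\asymp(\delta u)^{4/3}$. In both cases,

$$\varphi E^3\asymp\delta^{4/3}u^{1/2}(u+\delta^2)^{5/6}. \tag{10}$$

Differentiating Eq. (3), with $d\rho/dt=\delta/E$, gives

$$\Theta_\delta'(t)=\frac{\kappa_0(\rho)}E+\frac{\kappa_0(\rho)}{E^2}+\frac{\rho}{\pi E^3\sin\varphi}.$$

Thus $|\Theta_\delta'|\le C/(\varphi E^3)$ for all $t<1$. Since $\kappa_1(\rho)\ge\rho$, Eq. (2) gives $\rho\ge t$. Therefore $\Theta_\delta'\ge c/(\varphi E^3)$ for $t\ge1/2$. Substituting Eq. (10), with $u\in[1,2]$ and with $u=1/N$, proves the two estimates. ∎

Call a positive function $\psi$ on $[1,\infty)$ *admissible* if

$$A^{-1/2}\le\psi(AN)/\psi(N)\le A^{1/3}\qquad\text{for all }A,N\ge1.$$

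Both $\psi_\delta$ and $\min\{1,L/\sqrt N\}$ are admissible.

**Lemma 2.** *Let $\mu_k(n)$ be the $k$-th eigenvalue of the kernel $t^n$, and let $k\ge1$.*

*(i) We have $\mu_k(n)=0$ unless $n\ge k$ and $n\equiv k\pmod2$. In that case,*

$$0\le\mu_k(n)\le Cn^{-(d-1)/2}e^{-ck^2/n},$$

*and $\mu_k(n)\ge cn^{-(d-1)/2}$ if also $n\ge2dk^2$.*

*(ii) Let $K=\sum_na_nt^n$ with summable $a_n\ge0$, and let $\psi$ be admissible. If $\sum_{N\le n<2N}a_n\le B\psi(N)$ for all $N\ge1$, then $\lambda_k(K)\le CB\,k^{-(d-1)}\psi(k^2)$.*

*Proof.* Eq. (7) gives the vanishing statement. In the remaining cases, including $k=0$, it gives

$$\mu_k(n)=\frac{\Gamma(d/2)}{\sqrt\pi}\,\frac{n!}{2^k(n-k)!}\,\frac{\Gamma(\frac{n-k+1}2)}{\Gamma(\frac{n+k+d}2)}.$$

Let $r\in\{0,1\}$ be the parity of $k$. Taking successive ratios,

$$\mu_k(n)=\mu_r(n)\prod_{\substack{0\le j\le k-2\\ j\equiv k\ (2)}}\Big(1-\frac{2j+d}{n+j+d}\Big),\qquad\mu_r(n)\asymp n^{-(d-1)/2}.$$

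The subtracted fractions have sum at most $dk^2/n$, and at least $ck^2/n$ when $k\ge2$. This proves (i).

For (ii), split the sum into dyadic blocks:

$$\lambda_k\le CB\sum_{j\ge0}\psi(2^j)\,2^{-j(d-1)/2}\,e^{-ck^2/2^{j+1}}.$$

Compare each term with $\psi(k^2)k^{-(d-1)}$ using admissibility. For $2^j\ge k^2$, the ratios decay geometrically because $1/3<(d-1)/2$. For $2^j<k^2$, the exponential factor makes them summable. ∎

*Proof of Theorem 2.* Write $K_\delta=\sum a_nt^n$ and $\psi=\psi_\delta$. The argument is a standard Tauberian one [22], and we give it to track uniformity in $\delta$.

**Upper bound.** For $N\ge1$, Lemma 1 gives

$$\sum_{n\le2N}na_n\le e\,K_\delta'\Big(1-\frac1{2N}\Big)\le CN\psi(N). \tag{11}$$

So Lemma 2(ii) applies, and $\lambda_k(K_\delta)\le Ck^{-(d-1)}\psi(k^2)$.

**Lower bound.** Put $t=1-1/N$. We have $N\psi(N)\ge cN^{1/2}$ and $|K_\delta'(-t)|\le C$. Hence there are absolute constants $c_0,N_0$ such that, for $N\ge N_0$ and either parity $r$,

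$$\sum_{n\equiv r\ (2)}na_nt^{n-1}=\tfrac12\big(K_\delta'(t)\pm K_\delta'(-t)\big)\ge c_0N\psi(N).$$

Let $1\le A\le N$. By Eq. (11) and admissibility, the terms with $n<N/A$ contribute at most $CA^{-1/2}N\psi(N)$. The terms with $n>AN$ contribute at most

$$CN\psi(N)\sum_{j\ge0}(2^jA)^{4/3}e^{-2^jA}.$$

Fix an absolute constant $A$ so large that each bound is at most $c_0N\psi(N)/4$. Then

$$\sum_{\substack{N/A\le n\le AN\\ n\equiv r\ (2)}}a_n\ge c\,\psi(N). \tag{12}$$

Take $N=\max\{2dA,N_0\}\,k^2$ and $r\equiv k$. Lemma 2(i) gives $\lambda_k(K_\delta)\ge ck^{-(d-1)}\psi(k^2)$.

**Normalization.** Eq. (9) gives $\lambda_0(K_\delta)\le C$. Eq. (12), with $r=0$ and $N=\max\{2dA,N_0\}$, gives $\lambda_0(K_\delta)\ge c$. Finally, $\psi(k^2)\asymp k^{2/3}(1+\delta k)^{-5/3}$. ∎

### A.3 Proofs in Section 5

#### A.3.1 The Spectrum of FNNs

*Proof of Theorem 3.* Unrolling Eq. (6) gives

$$\Theta^{(L)}=\sum_{l=1}^Lw_l\,\rho_l\prod_{j=l}^{L-1}\kappa_0(\rho_j),\qquad w_l=q_l\prod_{j=l}^{L-1}\chi_j.$$

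The weights $w_l$ are nondecreasing because $q_{l+1}\ge\chi_lq_l$, and they sum to $\Theta^{(L)}(1)$. Every summand has nonnegative Taylor coefficients.

Write $\rho_l=\cos\varphi_l$. The correlation $\rho_{l+1}$ is a convex combination of $\kappa_1(\rho_l)$ and $1$, and $\rho_1\ge t$. So the angles are nonincreasing, with $\varphi_1\le\arccos t$ and $\varphi_2\le\pi/2$. For $l\ge2$,

$$\varphi_l(\varphi_l-\varphi_{l+1})\ge\cos\varphi_{l+1}-\cos\varphi_l\ge\frac1\pi\int_0^{\varphi_l}\tau\sin\tau\,d\tau\ge\frac{2\varphi_l^3}{3\pi^2}.$$

For nonzero angles this gives $1/\varphi_{l+1}\ge1/\varphi_l+2/(3\pi^2)$. Hence $\varphi_l\le3\pi^2/(2l)$ for $l\ge2$.

Evaluate at $t=0$ and take $l>L/2$. Then $\rho_l\ge\kappa_1(0)=1/\pi$, and

$$\prod_{j=l}^{L-1}\kappa_0(\rho_j)\ge\exp\Big(-\frac2\pi\sum_{j=l}^{L-1}\varphi_j\Big)\ge e^{-3\pi}.$$

These indices carry at least half of the total weight. Since all moments of $t$ are nonnegative,

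$$\lambda_0\ge\Theta^{(L)}(0)\ge\frac{e^{-3\pi}}{2\pi}\,\Theta^{(L)}(1). \tag{13}$$

Next let $t=\cos\phi$ with $\phi\le\pi/2$. Every angle $\varphi_l$ is at most $\phi$, so $\Theta^{(L)}(1)-\Theta^{(L)}(t)\le L\phi\,\Theta^{(L)}(1)$. Taking $t=1-1/N$, the Taylor coefficients satisfy

$$\sum_{n\ge N}a_n\le\frac{\Theta^{(L)}(1)-\Theta^{(L)}(1-1/N)}{1-e^{-1}}\le\frac{CL}{\sqrt N}\,\Theta^{(L)}(1).$$

The same sum is also at most $\Theta^{(L)}(1)$. Apply Lemma 2(ii) with $\psi(N)=\min\{1,L/\sqrt N\}$, and divide by Eq. (13). ∎

#### A.3.2 Gradient Descent on Wide DEQs

Fix $\delta\in(0,1)$. We work with pre-activations and write

$$M_\theta=\sqrt{2\chi/m}\,W,\qquad\Phi_{\theta,x}(h)=M_\theta\sigma(h)+Ux,\qquad h^s_\theta(x)=\Phi_{\theta,x}^{\circ s}(0).$$

We omit the subscript $\theta$ at initialization. Let $D(h)=\operatorname{diag}(\mathbf 1_{h_i>0})$, and let $P_J$ be the projection onto a set $J$ of coordinates. We use three standard facts.

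**(F1)** [23, Corollary 5.35 and Theorem 5.39]. Suppose an $n\times r$ matrix has independent sub-Gaussian rows with second moment matrix $I$. Then its norm is at most $\sqrt n+C\sqrt r+u$ with probability at least $1-2e^{-cu^2}$. The constants depend only on the sub-Gaussian norm, and $C=1$ for standard Gaussian entries.

**(F2)** Gaussian conditioning [24], used for DEQs in [7]. Suppose each of $v_1,\dots,v_n$ is a function of $U$ and of the products of $W$ with the earlier vectors. Apply Gram–Schmidt, adding a new direction when a vector is linearly dependent, to obtain $e_1,\dots,e_n$. Then $G=[U,We_1,\dots,We_n]$ has independent standard Gaussian entries. Indeed, $We_i$ is standard Gaussian given the past. For $v$ in the span of the $v_i$, we have $Mv+Ux=G\alpha$ with $\|\alpha\|^2=\|x\|^2+2\chi\|v\|^2/m$.

**(F3)** [25, Theorem 5.4]. Take finitely many input vectors whose coordinates are i.i.d. copies of a centered Gaussian vector, independent of $M$. Define finitely many vectors $g^i=M\phi_i$, where $\phi_i$ is a fixed polynomially bounded measurable function applied coordinatewise to the inputs and $g^1,\dots,g^{i-1}$. Then coordinate averages of polynomially bounded measurable functions converge to their expectations under a limiting law. Under this law the $g^i$ are jointly Gaussian, centered and independent of the inputs, with $\mathbb E\,g^ig^j=2\chi\,\mathbb E\,\phi_i\phi_j$.

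Part (ii) of the next lemma is a variant of the weight distribution condition of [26, 27].

**Lemma 3.** *For every $\gamma>0$ there are $\epsilon,c>0$ with the following property. For large $m$ and $r\le\epsilon m$, a standard Gaussian $G\in\mathbb R^{m\times r}$ satisfies, with probability at least $1-e^{-cm}$:*

*(i) If $\|\alpha\|\ge1$ and $\|h-G\alpha\|\le\epsilon\sqrt m$, then $D(h)$ and $D(G\alpha)$ differ in at most $\gamma m$ entries.*

*(ii) For all $\alpha$ and all $|J|\le\epsilon m$, we have $\|P_{\{G\alpha>0\}\cup J}\,G\|\le(2^{-1/2}+\gamma)\sqrt m$.*

*Proof.* Choose a small $\nu<\gamma/4$ and assume $r\le\nu m$. By (F1) and a union bound over $J$, the following hold except with exponentially small probability: $\|G\|\le2\sqrt m$, and $\|P_JG\|\le\gamma\sqrt m/2$ for all $|J|\le3\nu m$.

Fix a unit vector $\alpha'$. For a row $g$ of $G$, the vector $\mathbf 1_{g^T\alpha'>0}\,g$ has second moment matrix $I/2$, by the symmetry $g\mapsto-g$. Also $\Pr(|g^T\alpha'|\le\nu)\le0.8\nu$. By (F1) and Hoeffding's inequality, with probability at least $1-e^{-c'm}$,

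$$\|P_{\{G\alpha'>0\}}G\|\le(2^{-1/2}+\gamma/2)\sqrt m,\qquad\#\{i:|(G\alpha')_i|\le\nu\}\le\nu m.$$

Take a $(\nu^{3/2}/4)$-net of the unit sphere, of size at most $(12\nu^{-3/2})^r$. For sufficiently small $\epsilon\le\nu^{3/2}/2$, a union bound gives both inequalities at every net point.

By rescaling, assume $\|\alpha\|=1$, and let $\alpha'$ be its nearest net point. If $\|h-G\alpha\|\le\epsilon\sqrt m$, then $\|h-G\alpha'\|\le\nu^{3/2}\sqrt m$. At most $\nu m$ coordinates of this difference exceed $\nu$ in absolute value. So $D(h)$ and $D(G\alpha')$ differ in at most $2\nu m$ entries.

Applying this to both $h$ and $G\alpha$ gives (i). It also shows that $\{G\alpha>0\}\cup J\subseteq\{G\alpha'>0\}\cup J'$ for some $|J'|\le3\nu m$, which gives (ii). ∎

The next lemma replaces the contraction property. It holds uniformly over a neighborhood of $\theta_0$, as training requires.

**Lemma 4.** *There are $\zeta,\omega_*\in(0,1)$, $C>0$, and an event determined by $(W,U)$ whose probability tends to one, on which $\|M\|\le3$ and the following hold for all $x\in\mathbb S^{d-1}$, $\|\theta-\theta_0\|\le\zeta\sqrt m$ and $s\ge0$:*

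*(i) The iterates converge to a fixed point $h_\theta(x)$, with $\|h^s_\theta(x)-h_\theta(x)\|\le C\omega_*^s\sqrt m$.*

*(ii) $\|(M_\theta D(h_\theta(x)))^s\|\le C\omega_*^s$.*

*(iii) $\|h_\theta(x)-h_{\theta_0}(x)\|\le C\|\theta-\theta_0\|$.*

*Proof.* By (F1), we may assume $\|M\|\le3$ and $\|U\|\le2\sqrt m$. Choose $\gamma$ so that $\omega=\sqrt{2\chi}(2^{-1/2}+\gamma)<1$, and let $\epsilon_1<1$ and $c_1$ be the constants of Lemma 3. Choose an integer $\ell$ with

$$3\sqrt{5\ell/\epsilon_1}\;\omega^{\ell-1}\le1/4.$$

Then choose $\nu\le\epsilon_1/(4\ell)$ so small that at most $e^{c_1m/2}$ sets $J\subseteq\{1,\dots,m\}$ have size at most $\nu m$.

In the setting of (F2), with at most $\epsilon_1m$ columns, Lemma 3(ii) gives

$$\|P_{\{h>0\}\cup J}Mv\|\le\omega\|v\| \tag{14}$$

for all $v$ in the span of the $v_i$, all $h$ in the range of $G$, and all $|J|\le\nu m$.

Fix an input $x_0$ and a constant $S\ge1$, to be chosen in Step 3. Write $h^s=h^s(x_0)$, $\bar h=h^S$ and $D=D(\bar h)$.

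**Step 1: An approximate equilibrium.** Apply (F2) to $v_s=\sigma(h^s)$ for $s\le S$. For $1\le s<S$,

$$v_{s+1}-v_s=\int_0^1D\big(h^s+\tau(h^{s+1}-h^s)\big)\,M(v_s-v_{s-1})\,d\tau.$$

The segment lies in the range of $G$, so Eq. (14) gives $\|v_{s+1}-v_s\|\le\omega\|v_s-v_{s-1}\|$. Hence

$$\|\Phi_{\theta_0,x_0}(\bar h)-\bar h\|\le6\,\omega^{S-1}\sqrt m. \tag{15}$$

**Step 2: Products of nearby Jacobians.** We claim that, with probability tending to one,

$$\|MD_\ell\cdots MD_1\|\le1/4 \tag{16}$$

for all diagonal $D_1,\dots,D_\ell$ with entries in $[0,1]$ that agree with $D$ outside a common set $J$ of size at most $\nu m$.

Partition the coordinates into at most $5\ell/\epsilon_1$ blocks of size at most $\epsilon_1m/(4\ell)$. Fix a block $I$ and a set $J$. In (F2), append to $v_1,\dots,v_S$ the vectors $(DM)^ju$, where $0\le j<\ell$ and $u$ runs over the coordinate vectors indexed by $I\cup J$. For large $m$, this uses at most $\epsilon_1m$ columns. So Eq. (14) holds for all pairs $(I,J)$ with probability tending to one, by a union bound.

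Let $V_j$ be the span of the appended vectors with exponent at most $j$. For $w$ supported on $I$, put $w_1=D_1w$ and $w_{j+1}=D_{j+1}Mw_j$. The range of $D_{j+1}-D$ is supported on $J$, so induction gives $w_j\in V_{j-1}$. Eq. (14) now gives $\|w_{j+1}\|\le\omega\|w_j\|$. Thus $\|MD_\ell\cdots MD_1w\|\le3\omega^{\ell-1}\|w\|$. Summing over the blocks with Cauchy–Schwarz proves Eq. (16).

**Step 3: A local contraction.** By (F2), $\bar h=G\alpha$ with $\|\alpha\|\ge1$. Lemma 3(i) gives $\epsilon_2>0$, independent of $S$, such that $D(h)$ differs from $D$ in at most $\nu m/(2\ell)$ entries whenever $\|h-\bar h\|\le\epsilon_2\sqrt m$. Put

$$r_0=4^{-\ell}\epsilon_2/2,\qquad\xi=4^{-\ell-2}r_0,\qquad\mathcal B=\{h:\|h-\bar h\|\le r_0\sqrt m\}.$$

Let $\Psi=\Phi_{\theta,x}$, with $\|\theta-\theta_0\|\le\zeta\sqrt m$ and $\|x-x_0\|\le\zeta$. Then $\|M_\theta-M\|\le\sqrt2\zeta$. Using Eq. (15), choose $S$ large and then $\zeta$ small so that

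$$\|M_\theta\|\le4,\quad\ell4^{\ell-1}\|M_\theta-M\|\le\tfrac14,\quad\|\Psi(\bar h)-\bar h\|\le\xi\sqrt m,\quad\Psi^{\circ S}(0)\in\mathcal B.$$

Since $\Psi$ is $4$-Lipschitz, $\|\Psi^{\circ j}(\bar h)-\bar h\|\le4^j\xi\sqrt m$. So the first $\ell$ iterates of any point of $\mathcal B$ stay within $\epsilon_2\sqrt m$ of $\bar h$.

For $h,h'\in\mathcal B$, write

$$\Psi^{\circ\ell}(h)-\Psi^{\circ\ell}(h')=M_\theta D_\ell\cdots M_\theta D_1(h-h'),$$

where the $D_j$ contain the secant slopes of $\sigma$. They agree with $D$ outside a common set of size at most $\nu m$. By Eq. (16) and the choice of $\zeta$, the product has norm at most $1/2$.

Thus $\Psi^{\circ\ell}$ is a $\frac12$-contraction of $\mathcal B$ into itself. Its fixed point $h_\theta$ is within $2\cdot4^\ell\xi\sqrt m$ of $\bar h$. It follows that $\Psi(h_\theta)\in\mathcal B$. This point is also fixed by $\Psi^{\circ\ell}$, so it equals $h_\theta$. Since $\Psi^{\circ S}(0)\in\mathcal B$, we obtain (i).

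Taking every $D_j$ equal to $D(h_\theta)$ gives (ii). For (iii), the point $h_{\theta_0}(x)$ lies in $\mathcal B$, so

$$\|h_\theta-h_{\theta_0}\|\le2\|\Psi^{\circ\ell}(h_{\theta_0})-h_{\theta_0}\|\le2\cdot4^\ell\|\Psi(h_{\theta_0})-h_{\theta_0}\|\le C\|\theta-\theta_0\|.$$

Finally, cover the sphere by finitely many balls of radius $\zeta$. ∎

**Lemma 5.** *For every $x$ and $\gamma>0$ there is $\epsilon>0$ such that, with probability tending to one, every $h$ within $\epsilon\sqrt m$ of $h_{\theta_0}(x)$ has $D(h)$ differing from $D(h_{\theta_0}(x))$ in at most $\gamma m$ entries.*

*Proof.* Let $2\epsilon$ be the constant of Lemma 3 for $\gamma/2$. By Lemma 4(i), some fixed iterate $h^s(x)$ is within $\epsilon\sqrt m$ of $h_{\theta_0}(x)$. Apply (F2) and Lemma 3(i) at this iterate. ∎

From now on we work on the event of Lemma 4, intersected with $\|a\|\le2\sqrt m$. At an equilibrium $h$, write $z=\sigma(h)$, $D=D(h)$, $\bar a=\sqrt{2/m}\,a$, and

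$$g=(I-M^TD)^{-1}\bar a,\qquad p=Dg,\qquad\text{so that}\quad g=\bar a+M^Tp.$$

Implicit differentiation gives

$$\nabla f=\big(\sqrt{2\chi/m}\;pz^T,\ \ px^T,\ \ \sqrt{2/m}\;z\big). \tag{17}$$

By Lemma 4, both $(I-MD)^{-1}$ and $(I-DM)^{-1}$ have bounded norm, and $\|z\|\le C\sqrt m$. Hence, for all $x$ and all $\|\theta-\theta_0\|\le\zeta\sqrt m$,

$$\|\nabla f_\theta(x)\|\le C,\qquad|F_\theta(x)|\le C\|\theta-\theta_0\|. \tag{18}$$

**Lemma 6.** *Fix $x,x'$, and let primes denote quantities at $x'$. At initialization, in probability,*

$$\frac2m\langle z,z'\rangle\to\frac{\kappa_1(\rho)}\delta,\qquad\langle p,p'\rangle\to\frac{\kappa_0(\rho)}{1-\chi\kappa_0(\rho)}.$$

*Proof.* By (F3), the limiting coordinate law of $(h^s(x),h^s(x'))$ is centered Gaussian. Its variance is $q_s=(1-\chi^s)/\delta$, and its correlation satisfies $q_{s+1}\rho_{s+1}=\chi q_s\kappa_1(\rho_s)+t$. Thus $\rho_{s+1}=\chi\kappa_1(\rho_s)+\delta t+o(1)$, and $\rho_s\to\rho$. Lemma 4(i) gives the first limit.

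For the second, write $p=R^T\bar a$ with $R=\sum_{j\ge0}D(MD)^j$. The matrices $R,R'$ have bounded norm and are independent of $a$. Chebyshev's inequality gives

$$\langle p,p'\rangle=\tfrac2m\operatorname{tr}(RR'^T)+o_P(1).$$

Truncate both series to $j<n$. By Lemma 4(ii), the normalized trace changes by at most $C\omega_*^n$.

Next replace $D,D'$ by $D(h^s(x)),D(h^s(x'))$, and call the resulting matrices $\tilde R,\tilde R'$. For any $\gamma>0$ and large $s$, Lemmas 4(i) and 5 show that the changes have rank at most $C_n\gamma m$ and norm at most $C_n$. So the normalized trace changes by at most $C_n\gamma$.

For an independent standard Gaussian vector $v$, Chebyshev's inequality again gives

$$\tfrac2m\operatorname{tr}(\tilde R\tilde R'^T)=\tfrac2m\langle\tilde Rv,\tilde R'v\rangle+o_P(1).$$

Apply (F3) to the forward iterates together with $v^0=v$ and $v^{j+1}=MD(h^s(x))v^j$, and their primed versions. By induction on $j$, the limiting variables $v^j,v'^j$ are uncorrelated with all forward variables. They are therefore jointly independent of them. The covariance rule gives $\mathbb E\,v^iv'^j=\mathbf 1_{i=j}(\chi\kappa_0(\rho_s))^j$, and hence

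$$\tfrac2m\langle\tilde Rv,\tilde R'v\rangle\to\kappa_0(\rho_s)\sum_{j<n}(\chi\kappa_0(\rho_s))^j.$$

Let $s\to\infty$, then $\gamma\to0$, then $n\to\infty$. ∎

**Lemma 7.** *Fix $x$ and $A>0$. Uniformly over $\|\theta-\theta_0\|\le A$, in probability,*

$$\|\nabla f_\theta(x)-\nabla f_{\theta_0}(x)\|\to0,\qquad F_\theta(x)-\langle\nabla f_{\theta_0}(x),\theta-\theta_0\rangle\to0.$$

*Proof.* By Lemma 4(iii), $\|h_\theta-h\|\le CA$. By Lemma 5, the set $J$ where $D_\theta\ne D$ has size $o_P(m)$, uniformly in $\theta$. Given $(W,U)$, each $g_i$ is centered Gaussian with variance at most $C/m$. Thus $\sum_ig_i^4=O_P(1/m)$, and

$$\|P_Jg\|^2\le\Big(|J|\sum_ig_i^4\Big)^{1/2}=o_P(1). \tag{19}$$

Subtracting the equations for $p_\theta$ and $p$ gives

$$(I-D_\theta M_\theta^T)(p_\theta-p)=(D_\theta-D)g+D_\theta\big[\bar a_\theta-\bar a+(M_\theta-M)^Tp\big].$$

The bracket has norm $O(m^{-1/2})$. Lemma 4(ii) and Eq. (19) give $\|p_\theta-p\|=o_P(1)$. Together with $\|z_\theta-z\|\le CA$ and Eq. (17), this proves the first claim.

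For the second, write $z_\theta-z=D(h_\theta-h)+w$. Here $w$ is supported on $J$ and $\|w\|\le CA$. The two equilibrium equations give

$$h_\theta-h=M(z_\theta-z)+e,\qquad e=(M_\theta-M)z_\theta+(U_\theta-U)x.$$

Using $\bar a=g-M^Tp$ and $p=Dg$, we obtain $\bar a^T(z_\theta-z)=p^Te+g^Tw$. Hence

$$F_\theta(x)=(\bar a_\theta-\bar a)^Tz_\theta+p^Te+g^Tw.$$

The last term is $o_P(1)$ by Eq. (19). Replacing $z_\theta$ by $z$ in the first two terms costs $O(m^{-1/2})$ and leaves exactly $\langle\nabla f_{\theta_0}(x),\theta-\theta_0\rangle$. ∎

*Proof of Theorem 4.* By Eq. (17), the empirical kernel is

$$\tfrac2m\langle z,z'\rangle+\langle p,p'\rangle\Big(\tfrac{2\chi}m\langle z,z'\rangle+t\Big).$$

Eq. (2) gives $\chi\kappa_1(\rho)/\delta+t=\rho/\delta$. So Lemma 6 yields Eq. (3), which proves A.

By Eq. (18) and induction, $\|\theta_j-\theta_0\|\le A$ for all $j\le T$, with $A$ independent of $m$. For large $m$, Lemma 4 therefore applies at every step.

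By Eq. (18), the errors in A and in Lemma 7 are bounded uniformly in the inputs. Fubini's theorem and bounded convergence show that they tend to zero in $L^2(\mu\otimes\mu)$ and $L^2(\mu)$, respectively, in probability. The residuals $r_j=y-F_{\theta_j}$ thus satisfy

$$r_{j+1}=(I-\eta\Theta_\delta)r_j+o_P(1)\quad\text{in }L^2(\mu).$$

Iterating $T$ times from $r_0=y$ proves B. ∎

#### A.3.3 The Separation

*Proof of Theorem 5.* For A, suppose first that $\eta\lambda_0\ge2$. Then $|1-\eta\lambda_0|\ge1$, and the squared error is at least $\|y_0\|^2$.

Otherwise, for a sufficiently small constant $c$, Theorem 3 gives $T\eta\lambda_j\le1/2$ for all $j\ge k$. Then $(1-\eta\lambda_j)^T\ge1/2$, and Eq. (4) gives squared error at least $\mathcal R_k/4$.

For B, Theorem 2 gives $\max_j\lambda_j\asymp\lambda_0$. Hence $\eta\lambda_j\ge ck^{-(d-5/3)}$ for $0\le j\le k$, and $0\le\eta\lambda_j\le1$ for all $j$. By Eq. (4), kernel gradient descent has squared error at most $\mathcal R_{k+1}+\varepsilon\|y\|^2/2$. Theorem 4 transfers this to the network. If $y=0$, the parameters never move and the claim is immediate. ∎

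*Proof of Corollary 1.* Here $\|y_0\|^2=1/4$. For $j\ge1$, the energy $\|y_j\|^2$ is $2/(\pi j)^2$ for odd $j$ and zero for even $j$. Thus $\mathcal R_k\asymp1/k$.

Theorem 5A applies with some $k\le C\min\{T,\sqrt{LT}\}$, which gives the FNN bound.

For the DEQ, take $\eta=1/\max_j\lambda_j$. By Theorem 2, the squared kernel error is at most

$$e^{-cT}+C\sum_{1\le j\le T^3}j^{-2}e^{-cTj^{-1/3}}+CT^{-3}.$$

Since $e^{-u}\le Cu^{-6}$, each term of the sum is at most $CT^{-6}$. The total is at most $CT^{-3}$, and Theorem 4 completes the proof. ∎
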